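# The Exact Limit of Efficient Estimation of Average Treatment Effects With Unmeasured Confounders and Many Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the condition of Wang and Tchetgen Tchetgen (2018), an instrument identifies the average treatment effect as an average of covariate-specific Wald ratios. Ai, Huang and Zhang (2022) estimated this average efficiently and left high-dimensional covariates open. This paper settles the problem for discrete covariates that divide $N$ observations into $K$ cells of comparable size. For a given set of admissible first stages, we identify a constant $c^*$ at which a sharp transition occurs. If $K\log N/N\to c<c^*$, the semiparametric efficiency bound is attained. If $c>c^*$, every estimator loses a power of $N$, and we determine that power exactly. The constant and the exponent come from one extremal problem for plurisubharmonic functions. A single balancing estimator, which uses no knowledge of the first stages, attains both. Its confidence interval remains valid when the instrument is weak or irrelevant. The results allow multi-valued treatments.

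*Keywords*: Average treatment effect; Covariate balancing; Instrumental variables; Minimax rate; Semiparametric efficiency.

## 1 Introduction

When some confounders are unmeasured, a monotone instrument identifies the average effect among compliers (Imbens and Angrist (1994)), but it generally only bounds the population average treatment effect (ATE). Wang and Tchetgen Tchetgen (2018) restored point identification by assuming that, given the covariates, the unmeasured confounder does not modify the first stage or does not modify the treatment effect. The ATE is then the average of the covariate-specific Wald ratios; see also Angrist and Fernández-Val (2013) and Aronow and Carnegie (2013). Such an assumption is credible only with rich covariates. Rich covariates, however, leave few observations behind each ratio, so that many estimated denominators are near zero or have the wrong sign.

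Ai, Huang and Zhang (2022) showed that covariate balancing estimates this parameter efficiently. For a covariate with $K$ comparably likely values, their theory requires $K=o(N^{1/5})$. Their supplement reports a breakdown with ten covariates and leaves the high-dimensional case open. Their preprint also asks about multi-valued treatments. This raises the question of how much covariate information *any* estimator can absorb while remaining efficient.

We answer the question exactly for discrete covariates. Each set of admissible first stages determines a concave function $\Gamma$ with a unique positive fixed point $c^*$. Suppose $K\log N/N\to c$.

1. If $c<c^*$, the efficiency bound is attained uniformly.
2. If $c>c^*$, the minimax rate is $N^{-\Gamma(c)/(2c)+o(1)}$.
3. One estimator achieves both conclusions for all such sets simultaneously.
4. Its confidence interval is valid without any relevance condition, and has the efficient length when $c<c^*$.

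For a binary treatment and a weak first stage of known sign, the transition occurs when the concentration parameter per cell is between $0.068\log N$ and $0.107\log N$. Without knowledge of the sign, the threshold is strictly higher.

The closest work on discrete covariates assumes unconfoundedness. Zeng, Balakrishnan, Han and Kennedy (2024) proved a lower bound of order $K^2/(N\log N)^2+1/N$ on the mean squared error, and Tan and Syrgkanis (2026) report a matching estimator. That bound is driven by rare cells, whereas our cells have comparable sizes. Our problem is also one of incidental parameters; for bias reduction in that setting see Hahn and Newey (2004) and Beyhum, Dhaene, Pakel and Weidner (2026). Smucler, Robins and Rotnitzky (2025) showed that Wald intervals for the present parameter are not uniformly valid under weak instruments. They gave a conservative alternative for binary variables and asked for better ones.

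Unbiased estimation of an approximating function, paired with a dual lower bound, goes back to Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2016). The duality step in our lower bound follows Polyanskiy and Wu (2019), who also used complex analysis to find exponents in species problems. The function $\Gamma$ is a relative of the extremal function of Siciak (1962), and constructing approximants by solving a $\bar\partial$-equation is standard in several complex variables. To our knowledge, the exact threshold, the exact exponent and their adaptive attainment are new.

Section 2 sets up the model. Section 3 presents the estimator and the main theorems. Section 4 treats inference, Section 5 evaluates the threshold, and Section 6 concludes. The proofs are in the Appendix.

## 2 Basic Framework

We observe $N$ independent copies of $(X,Z,D,Y)$. The covariate $X$ takes values in $\{1,\dots,K\}$, where $K$ may depend on $N$. For example, $r$ binary covariates give $K=2^r$. The instrument $Z$ and the treatment $D$ take values in $\{0,\dots,J-1\}$ for a fixed $J\ge2$, and $|Y|\le1$.

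**Assumption 2.1.** There are functions $\beta_0,\dots,\beta_{J-1}$ such that $\mathbb E[Y-\beta_D(X)\mid Z,X]=0$, and $\delta=\beta_1-\beta_0$ satisfies $|\delta|\le2$.

The parameter of interest is $\tau=\mathbb E[\delta(X)]$. For $J=2$, either condition of Wang and Tchetgen Tchetgen (2018) implies Assumption 2.1 with $\tau=\mathbb E[Y(1)-Y(0)]$. The same holds for general $J$ if the instrument is valid and the unmeasured confounder does not modify the mean treatment effects.

Cell $k$ is described by the $J\times J$ matrix $\theta_k$ with entries
$$\theta_{k,zd}=K\,\mathbb P(X=k,Z=z,D=d).$$
We index entries by $j=(z,d)$. For a real or complex matrix $w$, let $w_+$ be the sum of its entries and let $\Delta(w)=\det w$. When $J=2$, we have $\Delta(\theta_k)=\theta_{k+}^2\operatorname{Cov}(Z,D\mid X=k)$.

**Assumption 2.2.** Every $\theta_k$ lies in $B=[a_0,a_1]^{J\times J}$, for fixed $0<a_0<J^{-2}<a_1$.

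**Assumption 2.3.** Every $\theta_k$ lies in a fixed set $\Theta\subset B$ on which $\Delta\neq0$. The set $\Theta$ is semialgebraic, is the closure of its interior, and has an interior point $\theta^0$ with $\theta^0_+=1$.

Assumption 2.2 imposes overlap and comparable cell sizes. Assumption 2.3 is the relevance condition. It allows restrictions given by finitely many polynomial inequalities, such as bounds on the strength or sign of the first stage. No smoothness or sparsity links different cells. We write $\mathcal P_K$ for the model defined by Assumptions 2.1–2.2, and $\mathcal P_K(\Theta)$ for the model defined by all three assumptions.

Let $\operatorname{adj}w$ be the adjugate of $w$, and put
$$A_z(w)=w_+\{(\operatorname{adj}w)_{1z}-(\operatorname{adj}w)_{0z}\},\qquad \omega_z(w)=A_z(w)/\Delta(w).$$
Under Assumption 2.3, $\tau=\mathbb E[\omega_Z(\theta_X)Y]$. For $J=2$ the weight is $(2Z-1)/\{f(Z|X)\delta^D(X)\}$, where $f$ is the instrument propensity and $\delta^D$ is the first stage. The efficient influence function and the efficiency bound are
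$$\varphi=\omega_Z(\theta_X)\{Y-\beta_D(X)\}+\delta(X)-\tau,\qquad V_{\rm eff}=\mathbb E[\varphi^2].$$

## 3 Point Estimation

The difficulty lies in the factor $1/\Delta(\theta_k)$. With cell indicators as the basis, exact balancing replaces it by the reciprocal of a sample determinant. We replace it by a function of the cell counts that is learned from all cells together.

### 3.1 Construction of the Weights

Let $L=\log N$, $\ell=\log\log N$ and $\Lambda=N^{1/\ell}$. Two preliminary randomizations simplify the analysis.

First, if $N/K>L\ell$, split every cell uniformly at random into $\lceil N/(KL\ell)\rceil$ cells and redefine $K$. This preserves $\tau$, $\varphi$, the assumptions and the limit of $K\log N/N$.

Second, draw $N'$ from the Poisson distribution with mean $\bar N=N-N^{2/3}$, and keep the first $N'$ observations. The procedure is defined arbitrarily on the negligible event $N'\notin[1,N]$. Put $m=\bar N/K$.

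Let $n_k$ be the table of counts of $(Z,D)$ in cell $k$, and let $e_j$ be the table with a single count in position $j$. For a function $g$ of a table, define the commuting operators
$$M_jg(n)=(n_j/m)\,g(n-e_j),\qquad M_+=\sum_jM_j,$$
where $M_jg(n)=0$ if $n_j=0$. Let $P_\theta$ be the law of a table of independent Poisson counts with means $m\theta_j$. Then $E_\theta[M_jg]=\theta_jE_\theta[g]$.

Think of $g$ as an estimator of $1/\Delta$. It generates the leave-one-out weights
$$\omega_i(g)=[A_{Z_i}(M)g](n_{X_i}-e_{Z_iD_i}).$$
Define
$$h_g=1-\Delta(M)g,\qquad H_g(\theta)=E_\theta[h_g]=1-\Delta(\theta)E_\theta[g],\qquad b_g=M_+h_g .$$
The function $H_g$ is the relative bias of $g$. Since $\sum_zw_{z1}A_z(w)=w_+\Delta(w)$,
$$b_g(n_k)=\frac1m\sum_{i:X_i=k}\big[1-\omega_i(g)1\{D_i=1\}\big].$$
Thus $b_g(n_k)$ is the imbalance between cell $k$ and its weighted treated units.

Let $\mathcal G$ be the space of real functions that vanish when $n_+>L^2$, and let $\mathcal N=\{n:n_+\le2L^2\}$. With $\hat P$ the empirical distribution of $n_1,\dots,n_K$, put
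$$\|b\|_N^2=\sum_{n\in\mathcal N}\{\hat P(n)+K^{-1}\}\,b(n)^2 .$$
Let $\hat g$ minimize
$$\rho(g)=\Big|\frac1K\sum_{k=1}^Kb_g(n_k)\Big|+\frac{\Lambda}{\sqrt K}\,\|b_g\|_N\tag{3.1}$$
over those $g\in\mathcal G$ for which $H_g\ge-1/N$ on $[0,\ell]^{J\times J}$. This is a feasible and coercive convex program in $(\log N)^{O(1)}$ unknowns, and it does not involve the outcomes. The constraint makes the relative bias essentially one-signed, so that small total imbalance forces small bias.

The estimator and the attained criterion are
$$\hat\tau=\frac1{N'}\sum_{i=1}^{N'}\omega_i(\hat g)Y_i,\qquad \hat\rho=\rho(\hat g).$$
Neither depends on $B$ or $\Theta$.

### 3.2 The Threshold

For $w\in\mathbb C^{J\times J}$, let
$$|w-\theta|_\theta^2=\sum_j\frac{|w_j-\theta_j|^2}{\theta_j},\qquad Q(w)=\min_{\theta\in\Theta}|w-\theta|_\theta^2 .$$
Let $\mathcal V=\{w\in\mathbb C^{J\times J}:\Delta(w)=0\}$. Its positive real points are the cells in which the relevance condition fails.

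A function is *plurisubharmonic* (psh) if it is upper semicontinuous and its restriction to every complex line is subharmonic or identically $-\infty$. For $c>0$, define
$$\Gamma(c)=\sup\Big\{\inf_{\mathcal V}u:\ u\text{ psh on }\mathbb C^{J\times J},\ \ u\le0\text{ on }\Theta,\ \ u\le c+Q\text{ everywhere}\Big\}.\tag{3.2}$$

To see why this problem arises, note that $H_g$ extends to an entire function equal to one on $\mathcal V$. Small bias makes it small on $\Theta$, and small variance limits its growth in terms of $Q$. Up to an additive constant, $u$ plays the role of $m^{-1}\log|H_g|^2$.

**Proposition 3.1.** *The function $\Gamma$ is finite, positive, nondecreasing and concave, and $\Gamma(c)/c\to0$ as $c\to\infty$. There is a unique $c^*=c^*(\Theta)\in(0,\infty)$ such that $\Gamma(c)>c$ for $c<c^*$ and $\Gamma(c)<c$ for $c>c^*$.*

### 3.3 Large Sample Properties

**Theorem 3.2.** *Suppose $K\log N/N\to c\in[0,\infty)$. The following hold uniformly over $\mathcal P_K(\Theta)$.*

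1. *If $c<c^*$, then $\hat\rho=o_p(N^{-1/2})$ and*
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_i+o_p(1).$$
2. *If $c\ge c^*$, then $|\hat\tau-\tau|+\hat\rho=o_p(N^{-\Gamma(c)/(2c)+\eta})$ for every $\eta>0$.*

The next theorem shows that neither the threshold nor the exponent can be improved, even by an estimator that knows $\Theta$.

**Theorem 3.3.**

1. *If $K\log N/N\to c\in(c^*,\infty)$, then for every $\eta>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P_K(\Theta)}\mathbb P\big(|\tilde\tau-\tau|>N^{-\Gamma(c)/(2c)-\eta}\big)\ge\frac12,$$
*where the infimum is over all estimators, randomized or not.*
2. *A uniformly consistent estimator over $\mathcal P_K(\Theta)$ exists if and only if $\limsup_N\log K/\log N\le1$.*

The lower bounds use only laws generated by a causal model with a binary outcome and a binary unmeasured confounder that does not modify the treatment effect. Imposing that causal structure therefore does not make the problem easier.

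## 4 Variance Estimation and Confidence Intervals

In cell $k$, the vector $\beta(k)$ solves $\theta_k\beta(k)=y_k$, where $y_{kz}=K\,\mathbb E[Y1\{X=k,Z=z\}]$. Obtain $\hat\varphi_i$ from $\varphi_i$ by substituting $n_k/m$ for $\theta_k$, $\hat\tau$ for $\tau$, and
$$\hat y_{kz}=\frac1m\sum_{i\le N'}Y_i1\{X_i=k,Z_i=z\}$$
for $y_{kz}$. Set $\hat\varphi_i=0$ if $n_{X_i}$ is singular. With $z_\alpha$ the upper $\alpha/2$ normal quantile, define
$$\hat V=\frac1\ell+\frac1{N'}\sum_{i\le N'}\min(\hat\varphi_i^2,L^{1/10}),\qquad \mathcal I=\Big[\hat\tau\pm\Big(z_\alpha\sqrt{\hat V/N}+4\hat\rho\Big)\Big].$$

**Theorem 4.1.**

1. *For every sequence $K\le N$, we have $\liminf_N\inf_{\mathcal P_K}\mathbb P(\tau\in\mathcal I)\ge1-\alpha$.*
2. *Suppose $K\log N/N\to c<\infty$. The following hold uniformly over $\mathcal P_K(\Theta)$. If $c<c^*$, then $\hat V=V_{\rm eff}+o_p(1)$, and $\mathcal I$ has half-length $z_\alpha\sqrt{V_{\rm eff}/N}+o_p(N^{-1/2})$. If $c\ge c^*$, its length is $o_p(N^{-\Gamma(c)/(2c)+\eta})$ for every $\eta>0$.*

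Part 1 allows the instrument to be irrelevant in any number of cells. It then applies to each value of $\tau$ compatible with Assumption 2.1. Hence robustness to weak instruments does not move the threshold or the exponent.

## 5 Size of the Threshold

Let $J=2$ and $s(w)=\Delta(w)/(2a_1^{3/2})$. Let $\Theta_\epsilon^+$ be the closure of $\{\theta\in\operatorname{int}B:s(\theta)>\epsilon\}$, and define $\Theta_\epsilon^\pm$ in the same way with $|s(\theta)|>\epsilon$. In the first class the sign of the first stage is known, as under monotonicity. In the second it may vary across cells.

To first order, the variance of $s(n_k/m)$ is at most $1/m$, with near equality for some of the weakest cells. Thus $\mu^2=N\epsilon^2/K$ is essentially the smallest concentration parameter that either class allows in a cell.

**Theorem 5.1.** *For all sufficiently small $\epsilon$,*
$$9.4\,\epsilon^2\le c^*(\Theta_\epsilon^+)\le14.6\,\epsilon^2,\qquad 1.9\,\epsilon^2\le c^*(\Theta_\epsilon^\pm)\le6.9\,\epsilon^2 .$$
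*Moreover, for $c^*\le c\le1$, with constants depending only on $B$,*
$$\Gamma(c)/c\asymp(\epsilon^2/c)^{1/4}\ \text{ for }\Theta_\epsilon^+,\qquad \Gamma(c)/c\asymp(\epsilon^2/c)^{1/2}\ \text{ for }\Theta_\epsilon^\pm .$$

The critical value of $\mu^2/\log N$ therefore lies in $[0.068,0.107]$ when the sign is known, and in $[0.144,0.527]$ when it is not. For comparison, the normal approximation suggests that $\mu^2>2\log N$ is needed merely for all estimated first stages to have the correct sign. The benefit of a known sign parallels Andrews and Armstrong (2017), who showed that it permits unbiased estimation of a single Wald ratio in the normal model.

## 6 Concluding Remarks

With discrete covariates, efficient instrumental variable estimation of the ATE is possible up to $K\sim c^*N/\log N$ cells and no further. The constant, and the rate beyond it, are determined by the position of the model relative to the complex matrices at which the instrument fails.

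Several questions remain. We have no closed form for $\Gamma$, and we do not decide whether efficiency is possible at $c=c^*$. The theory does not cover continuous covariates or cells of very unequal size. Finally, the sequences in (3.1) were chosen for the asymptotic theory, and we make no claim about finite-sample performance.

## A Appendix

The constant $C$ may change from line to line and may depend on fixed quantities, but not on $N$, $K$, $m$ or the law. We write "whp" for "with probability tending to one, uniformly over the model". Since $\mathbb P(N'>N)\to0$, we may analyze $\hat\tau$ under Poisson sampling. The cells are then independent, and $n_k\sim P_{\theta_k}$.

### A.1 Preliminaries

We use the following classical results.

**(F1)** (Hörmander (1990), Theorem 4.4.2.) Let $\phi$ be psh on $\mathbb C^p$, and let $\xi$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\xi|^2e^{-\phi}<\infty$. Then $\bar\partial\psi=\xi$ has a solution with
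$$\int|\psi|^2e^{-\phi}(1+|w|^2)^{-2}\le\int|\xi|^2e^{-\phi}.$$

**(F2)** (Hörmander (1994), Theorems 3.2.12–3.2.13.) Suppose psh functions $u_N$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a psh function $u$, and along it $\limsup u_N\le u$ everywhere. By the sub-mean inequality, continuous upper bounds on open sets pass to $u$.

**(F3)** (Ransford (1995), Sections 3.8 and 4.3.) Let $v$ be subharmonic near the closure of a bounded plane domain. Suppose $v\le a$ on that closure, where $a\ge0$, and $v\le0$ on part of the boundary. Then $v(\zeta)$ is at most $a$ times the harmonic measure at $\zeta$ of the remaining boundary. In the unit disc slit along $[0,1]$, the harmonic measure of the circle at $-r$ is $(4/\pi)\arctan\sqrt r$. Also, a function that is subharmonic near $0$ and nonpositive on an interval $(0,r)$ is nonpositive at $0$.

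**(F4)** (Bochnak, Coste and Roy (1998), Proposition 8.1.13.) If $\theta$ is in the closure of a semialgebraic set, there is a real-analytic curve on $(-1,1)$ that sends $0$ to $\theta$ and sends $(0,1)$ into the set.

Write $\|g\|_\theta^2=E_\theta|g|^2$. Extend the expectation of $g$ to complex arguments by
$$Tg(w)=e^{-mw_+}\sum_ng(n)\prod_j\frac{(mw_j)^{n_j}}{n_j!}.$$
We call $m$ the intensity. For an entire function $F$, put
$$\|F\|_\theta^2=\prod_j\frac{m}{\pi\theta_j}\int|F(w)|^2e^{-m|w-\theta|_\theta^2}\,dw .$$
The monomials in $w-\theta$ are orthogonal for this norm, and those of degree $r$ have norm of order $m^{-r/2}$.

Part (a) below is a Poisson form of the isometry of Bargmann (1961). Part (b) is a case of an inequality of Newman and Shapiro (1966).

**Lemma A.1.** *Let $\theta\in B$.*

*(a) $T$ is an isometry from $L^2(P_\theta)$ onto the entire functions of finite norm, and*
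$$|Tg(w)|^2\le\|g\|_\theta^2\,e^{m|w-\theta|_\theta^2}.$$
*The preimage of $F$ does not depend on $\theta$, and it is real if $F$ is real on real matrices.*

*(b) If $R$ is a fixed nonzero homogeneous polynomial of degree $r$ and $F$ is entire, then $\|F\|_\theta\le Cm^{r/2}\|RF\|_\theta$.*

*(c) $TM_jg=w_jTg$. If $g$ vanishes for $n_+>r$, then $\|M_jg\|_\theta^2\le C(r+1)m^{-1}\|g\|_\theta^2$.*

*(d) For bounded $f_1,f_2$ at intensities $m_1,m_2$, there is a function $f_1\star f_2$ at intensity $m_1+m_2$ with $T(f_1\star f_2)=Tf_1\cdot Tf_2$. Both $\|\cdot\|_\theta$ and $\|\cdot\|_\infty$ are submultiplicative under $\star$. Moreover, $h_{g_1}\star h_{g_2}=h_g$ for $g=g_1\star1+h_{g_1}\star g_2$.*

*Proof.* (a) Let $\lambda_w=P_w/P_\theta$, continued analytically in $w$. Then $Tg(w)=E_\theta[g\lambda_w]$ and
$$E_\theta[\lambda_w\overline{\lambda_{w'}}]=\exp\Big\{m\sum_j(w_j-\theta_j)\overline{(w'_j-\theta_j)}/\theta_j\Big\}.$$
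This is the reproducing kernel of the stated space of entire functions. The Taylor coefficients of $e^{mw_+}Tg$ at zero determine $g$, so the $\lambda_w$ span a dense subspace of $L^2(P_\theta)$. All the claims follow.

(b) Use the coordinates $\zeta_j=(m/\theta_j)^{1/2}(w_j-\theta_j)$, in which the weight is $e^{-|\zeta|^2}$. After a unitary change of variables, the coefficient of $\zeta_1^r$ in $R$ has modulus at least $m^{-r/2}/C$. Fix the other coordinates and factor $R$ into linear factors. It then suffices to prove $\|(\zeta-a)F\|\ge\|F\|$ in one variable. The isometry $F\mapsto F(\zeta+a)e^{-\bar a\zeta-|a|^2/2}$ reduces this to $a=0$, where it follows from $\|\zeta^k\|^2=k!$.

(c) Shifting the summation index gives the first claim and the identity $\|M_jg\|_\theta^2=\theta_jE_\theta[(n_j+1)|g|^2]/m$.

(d) Take independent tables $n',n''$ at the two intensities, and set
$$f_1\star f_2(n)=E[f_1(n')f_2(n'')\mid n'+n''=n].$$
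This does not depend on $\theta$. Jensen's inequality gives the norm bounds. The last identity follows by applying the injective map $T$. ∎

From now on, $H_g$ also denotes the entire function $Th_g=1-\Delta\,Tg$.

### A.2 Proof of Proposition 3.1

Since $0\in\mathcal V$, we have $\Gamma(c)\le c+Q(0)$. Monotonicity is clear. Concavity follows by taking convex combinations of admissible functions.

Let $u_0=\log|1-\kappa\Delta^2|$ with $\kappa=1/(2\max_\Theta\Delta^2)$. This psh function vanishes on $\mathcal V$. For some $a>0$ it is at most $-2a$ on $\Theta$, and at most $-a$ on a neighborhood of $\Theta$. Outside that neighborhood, $u_0+2a\le CQ$. Hence for small $\lambda>0$, the function $\lambda(u_0+2a)$ is admissible in (3.2) with $c=a\lambda$. This gives $\Gamma(c)\ge2c$ for small $c$.

For large $c$ and admissible $u$, the function $\zeta\mapsto u(\zeta\theta^0)$ is nonpositive on a fixed real segment around $1$, and is at most $Cc$ on $|\zeta|\le\sqrt c$. In this disc with the segment removed, the circle has harmonic measure $O(1/\log c)$ at zero. By (F3), $\Gamma(c)\le Cc/\log c$.

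The concave function $\Gamma(c)-c$ is thus positive near zero and eventually negative. It has exactly one zero. ∎

### A.3 Existence of Good Weights

**Lemma A.2.** *For each $c>0$ there is $\kappa\in(0,c/2]$ with the following property. Let $0<\gamma<\min\{\Gamma(c),c+\kappa\}$. For all large $m$ there is a real $g$ such that $H_g\ge0$ on real matrices and*
$$\sup_\Theta H_g^2\le e^{-m\gamma},\qquad \sup_{\theta\in\Theta}\|h_g\|_\theta^2\le e^{m(c-\gamma)},\qquad \|g\|_\infty^2\vee\|h_g\|_\infty^2\le e^{m(2c-\gamma)}.\tag{A.1}$$

*Proof.* **Step 1: a crude bounded solution.** At intensity one, take $g_0=t\,\Delta(M)1_{\{n=0\}}$. For small $t>0$ we have $|g_0|\le1$ and $|h_{g_0}|\le2$. For some $\kappa_0>0$ we also have
$$\|h_{g_0}\|_\theta^2=1-2t\Delta(\theta)^2e^{-\theta_+}+O(t^2)\le e^{-\kappa_0}\quad\text{on }\Theta .$$
Let $\eta_0=\min(1,c/4)$. Take the $\star$-product of $\lfloor\eta_0m\rfloor$ copies of $h_{g_0}$, and use the constant $1$ for the remaining intensity. Lemma A.1(d) gives $g_*$ and $h_*=h_{g_*}$ at intensity $m$ with
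$$\|g_*\|_\infty^2\vee\|h_*\|_\infty^2\le4^{\eta_0m}\le e^{cm/2},\qquad \sup_\Theta\|h_*\|_\theta^2\le Ce^{-\kappa m},$$
where $\kappa=\min(\kappa_0\eta_0,c/2)$. Fix $\gamma_1$ with $\gamma<\gamma_1<\min\{\Gamma(c),c+\kappa\}$.

**Step 2: a nearly extremal entire function.** Choose $u$ admissible in (3.2) with $\inf_{\mathcal V}u>\gamma_1$, and set
$$v(w)=(1-2\eta)\sup_{|w'-w|\le r}u(w').$$
This function is psh. Choose $\eta>0$ small, and then $r<\operatorname{dist}(\Theta,\mathcal V)/2$ small. Since $u$ is upper semicontinuous and $\sqrt Q$ is Lipschitz, we can arrange that:

- $v\ge\gamma_1+2\eta$ within distance $r$ of $\mathcal V$;
- $v\le\eta$ within distance $r$ of $\Theta$;
- $v\le c+(1-\eta)Q$ everywhere.

Let $\chi$ be a smooth cutoff with bounded gradient. It equals one within distance $r/3$ of $\mathcal V$ and zero beyond distance $r$. The distance from $w$ to $\mathcal V$ is the least singular value of $w$, so $|\Delta(w)|\ge\operatorname{dist}(w,\mathcal V)^J$. Hence $\xi=\bar\partial\chi/\Delta$ is smooth, bounded and $\bar\partial$-closed.

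Apply (F1) with $\phi=mv+(J^2+1)\log(1+|w|^2)$ to obtain $\psi$. Then
$$F=(1-\chi)/\Delta+\psi\qquad\text{and}\qquad H=1-\Delta F=\chi-\Delta\psi$$
are entire. Since $v\ge\gamma_1+2\eta$ on the support of $\chi$,
$$\int|H|^2e^{-mv}(1+|w|^2)^{-J^2-J-3}\le Ce^{-m(\gamma_1+2\eta)}.$$
The sub-mean inequality on balls of radius $r$ now bounds $H$ on $\Theta$. The inequality $v-|w-\theta|_\theta^2\le c-\eta Q$, valid for $\theta\in\Theta$, bounds its norm. For large $m$ we obtain
$$\sup_\Theta|H|^2\le e^{-m\gamma_1},\qquad \sup_\Theta\|H\|_\theta^2\le e^{m(c-\gamma_1)}.$$
Replacing $F(w)$ by $\{F(w)+\overline{F(\bar w)}\}/2$ preserves both bounds and makes $F$ real on real matrices.

**Step 3: truncation.** We have $\Delta\cdot(F-Tg_*)=Th_*-H$. By Lemma A.1(a,b) and $\gamma_1<c+\kappa$, there is a real $f$ with
$$Tf=F-Tg_*,\qquad \sup_\Theta\|f\|_\theta^2\le m^Ce^{m(c-\gamma_1)}.$$
Let $E=\{n:\max_\Theta P_\theta(n)\ge e^{-cm}\}$. Poisson tail bounds give $E\subset\{n_+\le Cm\}$ and $P_\theta(E^c)\le m^Ce^{-cm}$ on $\Theta$. The definition of $E$ gives $\|f1_E\|_\infty^2\le m^Ce^{m(2c-\gamma_1)}$.

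Put $g_1=g_*+f1_E$. Then
$$H_{g_1}=H+\Delta\,T(f1_{E^c}),\qquad h_{g_1}=h_*-\Delta(M)(f1_E).$$
Apply Cauchy–Schwarz to the first identity and Lemma A.1(c) to the second. Since $2c-\gamma_1>c/2$, we find that $g_1$ satisfies (A.1) with $\gamma_1$ in place of $\gamma$, up to factors $m^C$.

**Step 4: positivity.** Construct $g_1$ at intensity $m/2$, and let $g=g_1\star1+h_{g_1}\star g_1$. Then $H_g=H_{g_1}^2\ge0$ on real matrices. Lemma A.1(d) gives (A.1), because $\gamma_1>\gamma$ absorbs the polynomial factors. ∎

### A.4 Expansion of the Estimator

This subsection uses only Assumptions 2.1–2.2 and $K\le N$. In particular, $1/2\le m\le L\ell$ for large $N$.

Call cell $k$ *strong* if $m\operatorname{dist}(\theta_k,\mathcal V)^2\ge L/\ell^2$, and *weak* otherwise. In a strong cell,
$$m\ge L/(C\ell^2),\qquad |\Delta(\theta_k)|\ge\ell^{-C},\qquad |\varphi|\le\ell^C.\tag{A.2}$$
Let $\varphi^\circ$ equal $\varphi$ in strong cells and zero in weak cells. Define
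$$S_k(g)=\frac1m\sum_{i:X_i=k}\omega_i(g)Y_i,\qquad W=\frac1{\bar N}\sum_{i\le N'}\varphi_i^\circ-\mathbb E[\varphi^\circ].$$
Since $\sum_zA_z(\theta_k)y_{kz}=\theta_{k+}\Delta(\theta_k)\delta(k)$,
$$\mathbb E S_k(g)=\theta_{k+}\delta(k)\{1-H_g(\theta_k)\}.\tag{A.3}$$
Also, $|S_k(g)|\le\sum_{z,d}M_{zd}|A_z(M)g|(n_k)$. Lemma A.1(c) therefore gives
$$\mathbb E S_k(g)^2\le L^C\|g\|_{\theta_k}^2\quad\text{for }g\text{ supported in }\mathcal N.\tag{A.4}$$

**Lemma A.3.** *For large $N$, every cell $k$ and every $g\in\mathcal G$,*
$$\operatorname{Var}\Big\{S_k(g)-\frac1m\sum_{i:X_i=k}(\tau+\varphi_i^\circ)\Big\}\le\Lambda\|b_g\|_{\theta_k}^2+L^{-3/4}/m .$$

*Proof.* We drop the index $k$.

*Weak cells.* Since $H_g=1$ on $\mathcal V$, Lemma A.1(a,b) gives
$$1\le e^{CL/\ell^2}\|h_g\|_\theta^2\le L^Ce^{CL/\ell^2}\|b_g\|_\theta^2 .$$
Lemma A.1(b) also gives $\|g\|_\theta\le L^C(1+\|b_g\|_\theta)$. By (A.4), the variance is at most $L^Ce^{CL/\ell^2}\|b_g\|_\theta^2$. This suffices, because $\Lambda=e^{L/\ell}$.

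*Strong cells.* Let $g_\theta$ be the statistic whose transform is the Taylor polynomial of $1/\Delta$ at $\theta$, of a fixed degree $r\ge1$. By (A.2), the coefficients are bounded by a power of $\ell$. The polynomial $Tb_{g_\theta}$ vanishes to order $r+1$ at $\theta$, so $\|b_{g_\theta}\|_\theta\le L^{-r/2}$ for large $N$.

The statistic $g_\theta$ is a polynomial in the counts, so the contribution of its part outside $\mathcal N$ is smaller than any power of $1/N$. By (A.4) and Lemma A.1(b),
$$\mathbb E\{S(g)-S(g_\theta)\}^2\le L^C\|b_g-b_{g_\theta}\|_\theta^2+N^{-1},$$
where $C$ does not depend on $r$. For a large enough $r$, the right side is at most $2L^C\|b_g\|_\theta^2+L^{-4}$.

It remains to linearize $S(g_\theta)$. Let $\mu_{zd}=\mathbb E[Y\mid Z=z,D=d,X=k]$, and put
$$R(w)=\sum_{z,d}\mu_{zd}w_{zd}A_z(w),\qquad \Phi=R/\Delta .$$
Then $\mathbb E[S(g_\theta)\mid n]=R(M)g_\theta$. Its transform is a polynomial that agrees with $\Phi$ to first order at $\theta$. As $\Phi$ is homogeneous of degree one, its linear Taylor polynomial is $\nabla\Phi(\theta)\cdot w$. By the isometry,
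$$\|R(M)g_\theta-\nabla\Phi(\theta)\cdot n/m\|_\theta^2\le\ell^C/m^2 .$$

Now $\Phi(w)=w_+\{\beta_1(w)-\beta_0(w)\}$, where $\beta(w)$ solves $\sum_dw_{zd}\{\mu_{zd}-\beta_d(w)\}=0$ for all $z$. Differentiating these equations gives
$$\partial_{zd}\Phi(\theta)=\delta+\omega_z(\theta)(\mu_{zd}-\beta_d).$$

Finally, $S(g_\theta)-\mathbb E[S(g_\theta)\mid n]$ differs from $m^{-1}\sum_i\omega_{Z_i}(\theta)(Y_i-\mu_{Z_iD_i})$ by a sum of conditionally independent centered terms. The second moment of that sum is at most
$$\frac1m\sum_{z,d}\theta_{zd}\|A_z(M)g_\theta-\omega_z(\theta)\|_\theta^2\le\ell^C/m^2 .$$
Combining the last three displays,
$$\mathbb E\Big\{S(g_\theta)-\frac1m\sum_i(\tau+\varphi_i)\Big\}^2\le\ell^C/m^2 .$$
By (A.2), this is $o(L^{-3/4}/m)$. ∎

Let $\bar P=K^{-1}\sum_kP_{\theta_k}$, and let $\|\cdot\|_{\bar P}$ be its $L^2$ norm.

**Lemma A.4.** *Over $\mathcal P_K$, whp,*
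$$|\hat\tau-\tau-W|\le3\hat\rho+L^{-1/4}N^{-1/2}.$$

*Proof.* If $K\bar P(n)>L$, Chernoff's inequality gives $\mathbb P\{\hat P(n)<\bar P(n)/2\}\le e^{-L/8}$. Since $|\mathcal N|\le L^C$, whp $\bar P(n)\le L\{\hat P(n)+K^{-1}\}$ throughout $\mathcal N$.

For $n_+>L^2+J+1$ we have $b_g(n)=n_+/m\ge1$. Hence $\|b_g\|_N^2\ge1/K$, while the contribution of $\mathcal N^c$ to $\|b_g\|_{\bar P}^2$ is $o(1/N)$. Consequently, whp,
$$\|b_g\|_{\bar P}^2\le2L\|b_g\|_N^2\quad\text{for all }g\in\mathcal G.\tag{A.5}$$

We use one elementary fact twice. Suppose a random linear functional $\mathbb G$ on a $p$-dimensional inner product space satisfies $\mathbb E\,\mathbb G(f)^2\le v\|f\|^2$. Expanding in an orthonormal basis shows that
$$\mathbb E\sup_{\|f\|\le1}\mathbb G(f)^2\le pv.\tag{A.6}$$

For fixed $g$, write
$$\frac1K\sum_k\{S_k(g)-\tau n_{k+}/m\}=\mathcal B(g)+\mathcal R(g),$$
where $\mathcal B(g)$ is the mean. At $g=\hat g$, the left side equals $(N'/\bar N)(\hat\tau-\tau)$.

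*The mean.* For feasible $g$ we have $|H_g|\le H_g+2/N$ on $B$. Thus (A.3) gives $|\mathcal B(g)|\le2\bar Pb_g+4/N$. Apply (A.6) to $\hat P-\bar P$ on the span of the functions $b_g$, and use (A.5) and $\|b_g\|_N^2\ge1/K$. This gives, whp,
$$|\mathcal B(\hat g)|\le2|\hat Pb_{\hat g}|+L^CK^{-1/2}\|b_{\hat g}\|_N .$$

*The centered part.* Let $g^\circ$ be the nonrandom minimizer of $\|b_g\|_{\bar P}$ over $\mathcal G$. Lemma A.1(b) gives
$$\|\hat g-g^\circ\|_{\bar P}\le L^C\|b_{\hat g}-b_{g^\circ}\|_{\bar P}\le2L^C\|b_{\hat g}\|_{\bar P}.$$
By (A.4)–(A.6), whp,
$$|\mathcal R(\hat g)-\mathcal R(g^\circ)|\le L^CK^{-1/2}\|b_{\hat g}\|_N .$$
By Lemma A.3, independence of the cells and Chebyshev's inequality, whp,
$$|\mathcal R(g^\circ)-W|\le L^{1/16}\big\{(\Lambda/K)^{1/2}\|b_{g^\circ}\|_{\bar P}+L^{-3/8}\bar N^{-1/2}\big\}.$$

Since $L^C\Lambda^{1/2}=o(\Lambda)$, these three bounds sum to at most $2\hat\rho+2L^{-5/16}N^{-1/2}$. The lemma follows from $N'/\bar N=1+O_p(N^{-1/2})$ and $W=O_p(\ell^CN^{-1/2})$. ∎

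### A.5 Proof of Theorem 3.2

For large $N$, all cells are strong. Hence $W=N^{-1}\sum_{i\le N}\varphi_i+o_p(N^{-1/2})$, and by Lemma A.4 it suffices to bound $\hat\rho$. Choose $c_0$, $m_0$ and $\gamma$ as follows.

- If $c<c^*$, take $c_0\in(c,c^*)$, $m_0=L/c_0$, and $\gamma$ slightly larger than $c_0$.
- If $c\ge c^*$, take $c_0=c$, $m_0=m$, and any $\gamma\in(0,\Gamma(c))$.

In both cases Lemma A.2 applies with $c_0$ at intensity $m_0\le m$. Both $e^{m_0c_0}$ and $K$ equal $N^{1+o(1)}$.

Raise the intensity of the resulting function to $m$ by taking its $\star$-product with $1$. This leaves $H_g$ unchanged and does not increase the norms in (A.1). Then set it to zero for $n_+>L^2$, and call the result $g$.

For $\theta\in[0,\ell]^{J\times J}$, the mean of $n_+$ is at most $J^2\ell^2L$. Hence $P_\theta(n_+>L^2)$ is smaller than any power of $1/N$. So is the effect of the truncation on $H_g(\theta)$ and $\|h_g\|_\theta$. Therefore $g$ is feasible. With $a=\gamma/c_0<2$, it satisfies
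$$\sup_\Theta H_g^2\le N^{-a+o(1)},\qquad \|b_g\|_{\bar P}^2\le N^{1-a+o(1)},\qquad \max_{\mathcal N}b_g^2\le N^{2-a+o(1)}.$$
It follows that
$$\mathbb E\hat\rho\le\mathbb E\rho(g)\le|\bar Pb_g|+\frac{2\Lambda}{\sqrt K}\Big\{\|b_g\|_{\bar P}^2+\frac{|\mathcal N|}K\max_{\mathcal N}b_g^2\Big\}^{1/2}\le N^{-a/2+o(1)}.$$
In the first case $a>1$. In the second, $a$ can be taken arbitrarily close to $\Gamma(c)/c\le1$. ∎

### A.6 Proof of Theorem 3.3

For the lower bounds, we give the statistician a Poisson number of observations with mean $N+N^{2/3}$. This number is at least $N$ with probability tending to one. In the lower-bound arguments, $m=(N+N^{2/3})/K$.

**Step 1: a family of causal models.** Fix a large integer $q$, and form $K'=\lfloor K/(q+1)\rfloor$ blocks of $q+1$ cells. Each block has a parameter $(\theta,\sigma)\in\Theta\times\{-1,1\}$. Its first cell has matrix $\theta$. Its other cells have matrix
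$$\{1+(1-\theta_+)/q\}\,\theta^0,$$
which lies in $\Theta$ for large $q$. Leftover cells have matrix $\theta^0$. The cell probabilities then sum to one.

The outcome takes the values $\pm1$. Its conditional mean $\mu_{zd}$ is zero, except that $\mu_{00}=\kappa\sigma$ in the first cell of each block. Here $\kappa>0$ is a small constant. Then
$$\tau=\frac\kappa K\sum_{\rm blocks}\sigma\,\Phi(\theta),\qquad \Phi=G/\Delta,\qquad G(w)=w_{00}A_0(w).$$

To realize these laws causally, put $\varepsilon_{zd}=\mu_{zd}-\beta_d$ in each cell. Then $\sum_d\theta_{zd}\varepsilon_{zd}=0$, and both $\varepsilon$ and $\beta$ are $O(\kappa)$. Let $U$ be a fair sign independent of $(X,Z)$, and set
$$\mathbb P(D=d\mid Z=z,X,U)=\frac{\theta_{zd}}{\sum_{d'}\theta_{zd'}}\,(1+2U\varepsilon_{zd}).$$
Given $(X,U)$, let the potential outcomes $Y(d)\in\{-1,1\}$ be independent of $(D,Z)$, with means $\beta_d+U/2$. This model produces the required observed law, and $U$ does not modify the treatment effects.

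Within a block, let $x$ consist of the first cell's table and the total count in the other cells. That total is Poisson with mean $m(q+1-\theta_+)$. Write $p_\theta$ for the law of $x$. Given $x$, the remaining data in the block have a law $\Pi_\sigma(\cdot\mid x)$ that does not depend on $\theta$.

For finitely supported $f$, let $T'f(w)=\sum_xf(x)p_w(x)$. The proof of Lemma A.1(a) applies to the extra Poisson coordinate as well. Since $|w_+-\theta_+|^2\le\theta_+|w-\theta|_\theta^2$, it gives
$$|T'f(w)|^2\le\|f\|_{L^2(p_\theta)}^2\exp\{m(1+C/q)|w-\theta|_\theta^2\}.\tag{A.7}$$

**Step 2: a bound on approximation.** For part 1, fix $\gamma\in(\Gamma(c),c)$ and $\eta_1>0$ with $(1+\eta_1)\Gamma(c)<\gamma$. Choose $q$ and a finite set $\Theta'\subset\Theta$ such that
$$(1+C/q)\min_{\theta\in\Theta'}|w-\theta|_\theta^2\le(1+\eta_1)Q(w)+\eta_1c\quad\text{for all }w.$$
Let $\bar p$ be the average of $p_\theta$ over $\Theta'$. For continuous $\Psi$ on $\Theta$, define the seminorm
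$$\|\Psi\|_*=\inf_f\Big\{\sup_\Theta|\Psi-T'f|+K^{-1/2}\|f\|_{L^2(\bar p)}\Big\},$$
where $f$ is real and finitely supported. We claim that
$$\|\Phi\|_*\ge e^{-m\gamma/2}\quad\text{for all large }N.\tag{A.8}$$

Suppose this fails along a subsequence, and let $f_N$ witness the failure. Put
$$u_N=\gamma+m^{-1}\log|G-\Delta\,T'f_N|^2 .$$
These functions are psh, and $u_N\le o(1)$ on $\Theta$. Using (A.7), $m^{-1}\log K\to c$ and $\gamma<c$, we also get
$$u_N\le(1+\eta_1)(c+Q)+o(1)\quad\text{locally uniformly}.$$
On $\mathcal V\setminus\{G=0\}$, we have $u_N\to\gamma$.

By (F2), a subsequence has a psh limit $u\le(1+\eta_1)(c+Q)$, with $u\ge\gamma$ on $\mathcal V\setminus\{G=0\}$. The determinant is irreducible, and $G$ is a product of nonzero polynomials of degree less than $J$. So $\mathcal V\setminus\{G=0\}$ is dense in $\mathcal V$. Upper semicontinuity gives $u\ge\gamma$ on all of $\mathcal V$.

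We next show that $u\le0$ on $\Theta$. Let $\theta$ be an interior point, and let $w=w'+iw''$ be near it, with $w',w''$ real and $w''\ne0$. Apply (F3) to $\zeta\mapsto u_N(w'+\zeta w''/|w''|)$ on a small fixed half-disc whose diameter maps into $\Theta$. This gives $u_N(w)\le C|w''|+o(1)$ near $\theta$, and hence $u(\theta)\le0$.

A boundary point of $\Theta$ is reached from the interior by an analytic curve, by (F4). Compose $u$ with the holomorphic extension of that curve and use the last statement of (F3). This gives $u\le0$ at the boundary point too.

Thus $u/(1+\eta_1)$ is admissible in (3.2), and $\Gamma(c)\ge\gamma/(1+\eta_1)$. This contradiction proves (A.8).

**Step 3: two priors.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\Theta$ with $\int\Phi\,d\nu=\|\Phi\|_*$ and $|\int\Psi\,d\nu|\le\|\Psi\|_*$ for all $\Psi$. Write $p_\nu=\int p_\theta\,d\nu$. The last inequality implies
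$$|\nu|(\Theta)\le1,\qquad \sum_xp_\nu(x)^2/\bar p(x)\le1/K .$$

Let $\lambda=1/L$. Define two priors, indexed by $\pm$, under which the blocks are independent.

- With probability $\lambda|\nu|(\Theta)$, draw $\theta$ from the normalization of $|\nu|$, and set $\sigma=\pm(d\nu/d|\nu|)(\theta)$.
- Otherwise, draw $\theta$ uniformly from $\Theta'$, and let $\sigma$ be an independent fair sign.

The resulting laws $f_\pm$ of one block satisfy
$$f_+-f_-=\lambda p_\nu(\Pi_1-\Pi_{-1}),\qquad f_-\ge\bar p\,(\Pi_1+\Pi_{-1})/4 .$$
Their $\chi^2$ divergence is therefore at most $8\lambda^2/K$. So the total variation distance between the two laws of the whole sample tends to zero.

Under the two priors, $\tau$ has means $\pm\kappa\lambda\|\Phi\|_*K'/K$ and variance $O(1/K)$. By (A.8), the means have modulus at least $N^{-\gamma/(2c)+o(1)}$. This dominates $K^{-1/2}$ because $\gamma<c$.

The sign of an estimator cannot distinguish the priors. Under one of them, its error therefore exceeds half this modulus with probability at least $1/2-o(1)$. Taking $\gamma$ close to $\Gamma(c)$ proves part 1.

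**Step 4: consistency.** Suppose $K\ge N^{1+\eta}$ along a subsequence, for some $\eta>0$. Then $Km^{r+1}\to0$ for some fixed $r$. Since $\Phi$ is not a polynomial on $\Theta$, there is a fixed $\nu$ of total variation one that annihilates all polynomials of degree at most $r$ and has $\int\Phi\,d\nu>0$.

The total count in a block has mean $m(q+1)$, whatever $\theta$ is. So $p_\theta(x)$ is a polynomial in $\theta$ of degree at most the total count in $x$. Hence $\sum_x|p_\nu(x)|\le Cm^{r+1}=o(1/K)$. With $\lambda=1/2$, the two priors of Step 3 are asymptotically indistinguishable and separate $\tau$ by a constant. No estimator is uniformly consistent.

Conversely, suppose $K\le N^{1+o(1)}$, and return to the sampling scheme of Section 3.1. Let $g$ be the polynomial statistic with $H_g=(1-\Delta^2/\max_\Theta\Delta^2)^r$. By (A.3), the bias of $K^{-1}\sum_kS_k(g)$ decays geometrically in $r$. Its variance is at most $C_r\max(1,m^{-C_r})/K$, which tends to zero for each fixed $r$. Letting $r\to\infty$ slowly gives a uniformly consistent estimator. ∎

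### A.7 Proof of Theorem 4.1

On the event $\hat\rho\ge N^{-1/4}$, Lemma A.4 gives $|\hat\tau-\tau|\le4\hat\rho$ whp, so the interval covers $\tau$. We may therefore work on the complementary event, where whp $|\hat\tau-\tau|\le4N^{-1/4}$.

Call a strong cell *accurate* if $n_k/m$ and $\hat y_k$ are within $m^{-1/4}$ of their means. In such a cell, (A.2) gives $|\hat\varphi_i^2-\varphi_i^2|\le\ell^Cm^{-1/4}$, and the truncation in $\hat V$ is inactive.

A strong cell is inaccurate with probability at most $Cm^{-1/2}$. By Cauchy–Schwarz, the expected number of units in inaccurate strong cells is at most $C\bar Nm^{-1/4}$. Put $V^\circ=\mathbb E[(\varphi^\circ)^2]\le\ell^C$. Markov's inequality and (A.2) now give, whp,
$$\Big|\frac1{N'}\sum_{i:\,X_i\text{ strong}}\min(\hat\varphi_i^2,L^{1/10})-V^\circ\Big|\le L^{-1/20}.\tag{A.9}$$
Hence $\hat V\ge V^\circ+1/(2\ell)$, and so $z_\alpha\sqrt{\hat V}\ge z_\alpha\sqrt{V^\circ}+2L^{-1/4}$ for large $N$.

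The variable $\sqrt{\bar N}\,W$ is a centered compound Poisson sum. Its variance is $V^\circ$, and its jumps are at most $\ell^C/\sqrt{\bar N}$. Use the Berry–Esseen inequality when $V^\circ\ge1/L$, and Chebyshev's inequality otherwise. In both cases,
$$\mathbb P\big(\sqrt N|W|>z_\alpha\sqrt{V^\circ}+L^{-1/4}\big)\le\alpha+o(1).$$
Together with Lemma A.4, this proves part 1.

In part 2 all cells are strong, so $V^\circ=V_{\rm eff}$. The claims follow from Theorem 3.2, (A.9) and the bound $\hat V\le1+L^{1/10}$. ∎

### A.8 Proof of Theorem 5.1

Let $I=[\epsilon,\infty)$ for $\Theta_\epsilon^+$, and let $I=\{x\in\mathbb R:|x|\ge\epsilon\}$ for $\Theta_\epsilon^\pm$. Constants in this proof do not depend on $\epsilon$ or $c$.

**Lower bounds on $\Gamma$.** The polynomial $s$ is quadratic, and $\sum_j\theta_j(\partial_js)^2\le1$ on $B$. Writing $t=\sqrt{Q(w)}$, we therefore have
$$\operatorname{dist}(s(w),I)\le t+Ct^2 .$$
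We also use the fact that $|\operatorname{Im}\sqrt\zeta|=\{(|\zeta|-\operatorname{Re}\zeta)/2\}^{1/2}$ is subharmonic on $\mathbb C$.

For $\Theta_\epsilon^+$, take $v=|\operatorname{Im}\sqrt{s-\epsilon}|$. This psh function vanishes on $\Theta_\epsilon^+$ and equals $\sqrt\epsilon$ on $\mathcal V$. Moreover,
$$v\le\sqrt t+Ct\le(c+t^2)\big\{\tfrac14\,3^{3/4}c^{-3/4}+Cc^{-1/2}\big\}.$$
Rescaling $v$ gives
$$\Gamma(c)\ge\frac{4\cdot3^{-3/4}\,\epsilon^{1/2}c^{3/4}}{1+Cc^{1/4}}.$$
This is the stated order. It also gives $c^*\ge\{256/27-o(1)\}\epsilon^2$ as $\epsilon\to0$, and $256/27>9.4$.

For $\Theta_\epsilon^\pm$, take $v=|\operatorname{Im}\sqrt{s^2-\epsilon^2}|$. It vanishes on $\Theta_\epsilon^\pm$ and equals $\epsilon$ on $\mathcal V$. Moreover,
$$v\le\{\epsilon^2+(\operatorname{Im}s)^2\}^{1/2}\le(\epsilon^2+t^2)^{1/2}+Ct^2 .$$
For $\epsilon^2\le c\le1$, the right side is at most $Cc^{-1/2}(c+t^2)$. Thus $\Gamma(c)\ge\epsilon\sqrt c/C$.

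The right side is also at most $\epsilon+t^2/(2\epsilon)+Ct^2$. Hence for $c=1.9\epsilon^2$ and small $\epsilon$, the function $cv/\epsilon$ is admissible. This gives $\Gamma(c)\ge c$, and so $c^*\ge1.9\epsilon^2$.

**Upper bounds on $\Gamma$.** For $a\in(a_0,a_1)$, let $w(\zeta)$ have diagonal entries $a+\zeta a_1^{3/2}/(2a)$ and off-diagonal entries $a-\zeta a_1^{3/2}/(2a)$. Then $s(w(\zeta))=\zeta$, and in particular $w(0)\in\mathcal V$.

Take $a$ close to $a_1$, and then $R_0$ small. For $\epsilon<R_0$ and $|\zeta|\le2R_0$, we have $w(\zeta)\in\Theta$ whenever $\zeta\in I$, and
$$Q(w(\zeta))\le1.001\operatorname{dist}(\zeta,I)^2 .$$

Let $u$ be admissible and let $\epsilon<R\le R_0$. We apply (F3) to $u(w(\zeta))$ at $\zeta=0$. For $\Theta_\epsilon^+$, the domain $\{|\zeta-\epsilon|<R\}\setminus I$ gives
$$\Gamma(c)\le(c+1.001R^2)\,\frac4\pi\arctan\sqrt{\epsilon/R}.$$
For $\Theta_\epsilon^\pm$, use the domain $\{|\zeta|<R\}\setminus I$. Squaring and a Möbius map reduce it to the slit disc of (F3), which gives
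$$\Gamma(c)\le\{c+1.001(R^2+\epsilon^2)\}\,\frac4\pi\arctan(\epsilon/R).$$

Set $c=c^*=\Gamma(c^*)$. Taking $R=2\epsilon$ in the first inequality gives $c^*\le14.6\epsilon^2$. Taking $R=2.5\epsilon$ in the second gives $c^*\le6.9\epsilon^2$.

Finally, the choice $R=R_0\sqrt c$ gives the stated orders whenever $R>\epsilon$. In the remaining case $c\asymp\epsilon^2$, and the bound $\Gamma(c)\le c$ suffices. ∎
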